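# Minimax rates for the integrated depth of noisy random functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of integrated depth, uniformly over $L^2[0,1]$, from $n$ curves, each recorded with noise at $m\ge\ln n$ random time points. The trajectories are $\beta$-Hölder with $0<\beta\le1$ and have bounded second moments, and their marginal distribution functions are $\alpha$-Hölder. The design density is bounded from below, and the errors are independent and centred with bounded variance. For $\alpha<1+\beta$, and a class whose radii are not too small, we prove that the minimax risk is of exact order
$$
n^{-1/2}+m^{-\alpha\beta/(2\beta+1)}(\ln n)^{-\alpha(\beta+1)/(2\beta+1)}.
$$
This range includes the case $\alpha\le 1$ treated by Nagy and Ferraty (2019), whose bound is improved by a polynomial factor when $m$ grows polynomially and the bound is slower than $n^{-1/2}$. For $\alpha\ge1+\beta$ a third term enters. The order is again exact, except near one critical growth exponent of $m$, where our bounds differ by a power of $\ln n$. The estimator uses neither the design density nor the law of the errors.

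*Keywords:* Bias correction, Data depth, Functional data, Measurement error, Minimax rate, Moment matching

## 1. Introduction

Functional data reach the statistician as finite lists of inaccurate measurements, while most tools for analysing them are defined for complete curves. It is therefore important to know how much accuracy the measurement process destroys, and which procedures recover the rest. We address both questions for statistical depth.

A depth orders curves from the central to the outlying. Integrated depths do so by averaging a univariate depth over time. They originate with Fraiman and Muniz [6] and include the proposals in [4,5] and the modified band depth [12]; their theory is developed in [16]. Consistency for discretely observed noiseless curves was proved in [15].

Nagy and Ferraty [14] obtained a rate in the presence of noise. Let the $i$th curve be measured at $m_i$ random points, let the trajectories be $\beta$-Hölder, and let the marginal distribution functions be $\alpha$-Hölder, with $\alpha,\beta\le1$. Put $\theta=\beta/(2\beta+1)$. By their Theorem 6, the depth of the kernel-smoothed curves has uniform error
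$$
\mathcal O_P\Big\{\Big(\frac1n\sum_{i=1}^n m_i^{-\theta}\Big)^{\alpha/(1+\alpha)}\Big\}. \tag{1}
$$
This gives the rate $n^{-1/2}$ only if $\alpha=1$. For Lipschitz curves and $m_i\asymp i^r$ it also requires $r>3$. We know of no later improvement of (1), and of no lower bound for this problem.

We determine the minimax rate under the same conditions when each curve has $m\ge\ln n$ measurements, and we also allow $\alpha>1$. For $\alpha=\beta=1$ and $m=n$, the order $n^{-1/6}$ in (1) becomes $n^{-1/3}(\ln n)^{-2/3}$, which no estimator improves over the class. For these $\alpha$ and $\beta$, the rate $n^{-1/2}$ is attainable exactly when $m\gtrsim n^{3/2}/(\ln n)^2$. For $\alpha\ge1+\beta$ a logarithmic gap remains near one growth exponent of $m$.

Two simpler problems are closely related. For the mean function, Cai and Yuan [2] found the rate $n^{-1/2}+(nm)^{-\theta}$ under random design. When each unit carries a single latent number in place of a curve, Jochmans and Weidner [7] corrected the leading bias of the empirical distribution function. In that scalar setting a Wasserstein minimax term $(m\ln n)^{-1/2}$ is known for binomial data [21] and for measurements with bounded variance [11], and Lee and Kennedy [9] treat smooth binomial mixing densities. In all of these scalar models the replicates are unbiased for the latent value. Here no measurement is unbiased for $X_i(t)$, and the smoothing bias must be removed from a non-smooth functional together with the noise.

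Our proofs combine several known ideas. Polynomials of logarithmic degree, paired with moment-matching lower bounds, go back to [1,10]. Taylor expansions about a pilot estimate, with terms estimated from independent observations, are used in [3,8,17]. We truncate products of multiscale increments in the manner of Smolyak [18]; related truncations of $U$-statistics appear in [17]. Medians of means and truncated means are standard for heavy tails [13]. The signed measure in our lower bound is modelled on Špalek's dual polynomial [19].

Section 2 describes the model and Section 3 the estimator. The rates are stated in Section 4. Unequal numbers of measurements and the remaining open cases are discussed in Section 5. All proofs are in the Appendix.

## 2. Noisy functional data and integrated depth

Let $X_1,\dots,X_n$ be independent copies of a random function $X\sim P$ on $[0,1]$, and let $F_t$ be the distribution function of $X(t)$. We observe the pairs $(T_{i,j},X^*_{i,j})$, where
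$$
X^*_{i,j}=X_i(T_{i,j})+\varepsilon_{i,j},\qquad j=1,\dots,m_i .
$$
For $\alpha>0$ and $k=\lceil\alpha\rceil-1$, write
$$
[f]_\alpha=\sup_{u\ne v}\frac{|f^{(k)}(u)-f^{(k)}(v)|}{|u-v|^{\alpha-k}} .
$$
Fix $\alpha,K,L,M,\sigma>0$ and $\beta,c_T\in(0,1]$. The class $\mathcal M$ consists of all models satisfying the following conditions.

**(B1)** $\sup_t \mathrm E X(t)^2\le M$, and almost surely $|X(s)-X(t)|\le L|s-t|^\beta$ for all $s,t$.

**(B2)** The $T_{i,j}$ have a common law $P_T$ on $[0,1]$ with a density bounded below by $c_T$.

**(B3)** The pairs $(T_{i,j},\varepsilon_{i,j})$ are independent of each other and of the curves, $\mathrm E(\varepsilon_{i,j}\mid T_{i,j})=0$, and $\mathrm E(\varepsilon_{i,j}^2\mid T_{i,j})\le\sigma^2$.

**(B4)** $[F_t]_\alpha\le K$ for all $t$.

For $\alpha\le1$ these are the conditions on the model in Theorem 6(ii) of [14].

The integrated depth of $x\in L^2[0,1]$ is
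$$
aD(x;P)=\int_0^1\Psi[F_t\{x(t)\}]\,dt .
$$
Here $\Psi:[0,1]\to[0,1]$ is Lipschitz, and for some $c_\Psi>0$ it satisfies $\Psi(v')-\Psi(v)\ge c_\Psi(v'-v)$ whenever $0\le v\le v'\le1/4$. The depth in (1) has $\Psi(v)=\min(v,1-v)$. For continuous marginals, the integrated halfspace, integrated simplicial and modified band depths are also of this form.

The error of an estimator $\widehat D$ is
$$
\operatorname{err}(\widehat D)=\sup_{x\in L^2[0,1]}|\widehat D(x)-aD(x;P)| .
$$
The minimax risk is $\mathcal R_n=\inf_{\widehat D}\sup_{\mathcal M}\mathrm E\operatorname{err}(\widehat D)$, with outer expectation where needed. If $\widehat D(x)=\int_0^1\Psi[\widehat F_t\{x(t)\}]\,dt$, then
$$
\operatorname{err}(\widehat D)\le C\int_0^1\sup_u|\widehat F_t(u)-F_t(u)|\,dt. \tag{2}
$$
Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on the fixed parameters and fixed auxiliary functions, and never on $n$, $m_i$, $t$ or the model in $\mathcal M$.

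## 3. A bias-corrected depth

Let $m_i=m$ for all $i$, and set
$$
d=\lceil\ln n\rceil,\qquad h=(d/m)^{1/(2\beta+1)},\qquad \delta=h^\beta,\qquad\text{so that}\quad d/(mh)=\delta^2 .
$$
The estimator has two tuning parameters: a target accuracy $\eta\in[n^{-1/2},1]$ and an integer $R\ge0$. Put $b=\eta^{1/\alpha}$.

Split the measurements of each curve into three groups of size $m'=\lfloor m/3\rfloor$. Fix $t$, and let $I_l=[t-2^{-l}h,\,t+2^{-l}h]\cap[0,1]$ for $l\ge0$.

*Pilot values.* Divide the first group of curve $i$ into $d$ blocks of size $\lfloor m'/d\rfloor$. In each block, average those $X^*_{i,j}$ for which $T_{i,j}\in I_0$, using $0$ if there are none. Let $\bar X_i$ be a median of the $d$ averages, and write $Z_i=X_i(t)-\bar X_i$ for its unknown error.

*Powers of the pilot error.* Let $\widehat\pi_l$ be the proportion of the $nm'$ time points in the third groups that fall in $I_l$. For $j$ in the second group of curve $i$ and $0\le l\le R$, define
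$$
W_l(j)=\widehat\pi_l^{-1}\mathbf 1(T_{i,j}\in I_l)(X^*_{i,j}-\bar X_i),\qquad V_l(j)=W_l(j)-W_{l-1}(j).
$$
We set $W_{-1}=0$, and $W_l=0$ if $\widehat\pi_l=0$. For $1\le k\le d$ we estimate $Z_i^k$ by
$$
\widehat Z_{i,k}=\sum_{l_1+\dots+l_k\le R}\ \frac{(m'-k)!}{m'!}\sum_{j_1,\dots,j_k\text{ distinct}}\ \prod_{p=1}^kV_{l_p}(j_p),
$$
where the $l_p$ are non-negative integers. Because the indices $j_p$ are distinct, the noise contributes no bias. Because the sum of the levels is restricted, the factor $2^{R/2}$ enters the standard deviation once rather than $k$ times.

*Distribution functions.* Fix a function $\varphi$ whose Fourier transform is smooth, real, even, supported in $[-1,1]$ and equal to $1$ near $0$. Let $\Phi(y)=\int_{-\infty}^y\varphi$ and $\Phi_u(y)=\Phi\{(u-y)/b\}$. Define
$$
\xi_i(u)=\sum_{k=1}^d\frac{\Phi_u^{(k)}(\bar X_i)}{k!}\,\widehat Z_{i,k},\qquad
F^\circ_t(u)=\frac1n\sum_{i=1}^n\big\{\Phi_u(\bar X_i)+\langle\xi_i(u)\rangle\big\},
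$$
where $\langle\cdot\rangle$ is the projection onto $[-B,B]$ with $B=n\eta/d$.

Put $a=\min(\alpha,1)$ and $\mathcal U=n^{-1/a}\mathbb Z\cap[-n,n]$. Let $\widehat F_t(u)$ be the value of $F_t^\circ$ at the point of $\mathcal U$ nearest to $u$, projected onto $[0,1]$. The estimator of the depth is
$$
\widehat{aD}(x)=\int_0^1\Psi[\widehat F_t\{x(t)\}]\,dt. \tag{3}
$$

## 4. Rates of convergence

### 4.1. Depth of smoothed functions

We first find the true rate of the estimator in [14]. Let $\widetilde X_i$ be the Nadaraya–Watson smoother of curve $i$, with $0/0=0$ and bandwidth $h_i\asymp m_i^{-1/(2\beta+1)}$. Its kernel lies between $c\mathbf 1_{[-r_0,r_0]}$ and $C\mathbf 1_{[-r_1,r_1]}$ for some $0<r_0\le r_1$. Let $\widetilde P_n$ be the empirical measure of $\widetilde X_1,\dots,\widetilde X_n$.

**Theorem 1.** *Let $\alpha\le1$. Then*
$$
\sup_{\mathcal M}\mathrm E\operatorname{err}\{aD(\cdot\,;\widetilde P_n)\}\le C\Big(n^{-1/2}+\frac1n\sum_{i=1}^nm_i^{-\alpha\theta}\Big).
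$$
*If $\Psi(v)=\min(v,1-v)$, $K,M\ge1$, $n\ge2$, and all curves share a sufficiently large $m$ and the same bandwidth, then the left-hand side is at least $cm^{-\alpha\theta}$.*

Thus the divisor $1+\alpha$ in (1) is unnecessary. The next result shows that one can do better still.

### 4.2. The minimax rate

Define
$$
\gamma=\Big(2+\frac1\alpha+\frac1\beta\Big)^{-1},\qquad \rho_{n,m}=m^{-\theta}(\ln n)^{-(1-\theta)},
$$
$$
\psi_{n,m}=n^{-1/2}+\Big(\frac{\ln n}{nm}\Big)^{\gamma}+\rho_{n,m}^{\alpha}. \tag{4}
$$
For $\alpha\ge1+\beta$, let $r_*=1/(\alpha+\theta-1)$. At $m=n^{r_*}$ the last two terms of (4) have the same polynomial order.

**Theorem 2.** *Let $m_1=\dots=m_n=m\ge\ln n$, and let $n$ be sufficiently large.*

*(i) Suppose that $\alpha<1+\beta$, or that $\alpha\ge1+\beta$ and $|\ln m/\ln n-r_*|\ge\nu$ for a fixed $\nu>0$. Then $\mathcal R_n\le C\psi_{n,m}$.*

*(ii) Without this restriction, $\mathcal R_n\le C\psi_{n,m}(\ln n)^{3\alpha}$.*

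*(iii) There is a constant $K_\alpha$, depending only on $\alpha$, such that $\mathcal R_n\ge c\,\psi_{n,m}$ whenever $K\ge K_\alpha$ and $M\ge9$. This holds even if the design is known to be uniform and the errors are known to be $\mathcal N(0,\sigma^2)$.*

*If $\alpha<1+\beta$, the middle term of (4) is at most the sum of the other two.*

The upper bounds are attained by (3), tuned as in Appendix A.2. By (2), the same bounds hold for estimating the marginal distribution functions in the loss $\int_0^1\sup_u|\widehat F_t(u)-F_t(u)|\,dt$.

The first term of (4) is present even for fully observed curves. The second comes from features of $F_t(u)$ that are localized in both $t$ and $u$. In the third, $\rho_{n,m}$ is the finest scale in $u$ that the sample can resolve. It is smaller than the error $m^{-\theta}$ of reconstructing one curve.

For $\alpha\le1$, whenever the third term dominates, the smoothed depth of Theorem 1 loses a factor $(\ln n)^{\alpha(1-\theta)}$.

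Under the conditions of part (iii), Theorem 2 also identifies when $\mathcal R_n\asymp n^{-1/2}$. The necessary and sufficient condition is
$$
m\gtrsim \frac{n^{(2\beta+1)/(2\alpha\beta)}}{(\ln n)^{1+1/\beta}}\quad\text{if }\alpha<1+\beta,
\qquad
m\gtrsim n^{(1/\alpha+1/\beta)/2}\ln n\quad\text{if }\alpha>1+\beta .
$$

## 5. Unequal sampling and open cases

Part (iii) of Theorem 6 in [14] concerns polynomially growing $m_i$. Its sharp form is as follows.

**Corollary 1.** *Let $m_i\asymp i^r$ with $r>0$, and let $K\ge K_\alpha$ and $M\ge9$. If $\alpha<1+\beta$, then*
$$
\mathcal R_n\asymp\begin{cases}n^{-r\alpha\theta}(\ln n)^{-\alpha(1-\theta)}&\text{if } r<1/(2\alpha\theta),\\ n^{-1/2}&\text{if } r\ge1/(2\alpha\theta).\end{cases}
$$
*If $\alpha>1+\beta$, then*
$$
\mathcal R_n\asymp\begin{cases}n^{-r\alpha\theta}(\ln n)^{-\alpha(1-\theta)}&\text{if } r<r_*,\\ (\ln n/n^{1+r})^{\gamma}&\text{if } r_*<r\le(1/\alpha+1/\beta)/2,\\ n^{-1/2}&\text{if } r>(1/\alpha+1/\beta)/2.\end{cases}
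$$

In particular, $n^{-1/2}$ is attainable for every $\alpha>0$ once $r$ is large enough, whereas (1) is never smaller than order $n^{-\alpha/(1+\alpha)}$. As $\alpha\to\infty$, the threshold for $r$ tends to $1/(2\beta)$, the threshold for the mean function [2].

We do not determine the exact logarithmic factor when $\alpha\ge1+\beta$ and $m=n^{r_*+o(1)}$, and we do not treat $m<\ln n$. The tuning of (3) depends on the parameters of $\mathcal M$. Adaptation to these parameters and finite-sample performance are not studied here.

## Appendix. Proofs of the theoretical results

Lemmas 3–5 are stated and proved in Appendix A.5. We use the notation
$$
q=2+\frac1\beta-\Big(1+\frac1\beta\Big)\frac a\alpha .
$$
Direct computation gives $q\ge1$, and $q<2$ exactly when $\alpha<1+\beta$. Moreover,
$$
\frac1\gamma\le q+\frac1{\alpha\theta},\ \text{ with equality if }\alpha\ge1;\qquad r_*=\frac1{\alpha\theta q}\ \text{ if }\alpha\ge1+\beta. \tag{A.1}
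$$

### A.1. Proof of Theorem 1

Fix $i$ and $t$. The number $N$ of time points within $r_0h_i$ of $t$ is binomial with mean $\mu\ge cm_ih_i\ge cm_i^{2\theta}$. If $N\ge1$, the kernel weights $w_j$ are non-negative, sum to one and are at most $C/N$. Hence
$$
|\widetilde X_i(t)-X_i(t)|\le Ch_i^\beta+|e|,\qquad e=\sum_jw_j\varepsilon_{i,j}.
$$
The right-hand side is independent of $X_i$. Also,
$$
\mathrm E\{e^2\mathbf 1(N\ge1)\}\le C\,\mathrm E(N+1)^{-1}\le C/\mu,\qquad \mathsf P(N=0)\le1/\mu .
$$
Condition on the time points and the errors, and apply (B4) and Jensen's inequality. This gives
$$
\sup_u|\mathsf P\{\widetilde X_i(t)\le u\}-F_t(u)|\le C(h_i^{\alpha\beta}+\mu^{-\alpha/2}+\mu^{-1})\le Cm_i^{-\alpha\theta}.
$$
Lemma 3 and (2) yield the upper bound.

For the lower bound, take a uniform design, $\mathcal N(0,\sigma^2)$ errors and constant curves with $F_t(u)=u^\alpha$ on $[0,1]$. Then $aD(0;P)=0$. Let $p_t=\mathsf P\{\widetilde X_1(t)\le0\}$.

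With probability at least $1/2$, at most $Cm^{2\theta}$ weights are non-zero. On this event either $\widetilde X_1(t)=0$, or $e$ is conditionally Gaussian with variance at least $cm^{-2\theta}$. Thus $p_t\ge cm^{-\alpha\theta}$. For large $m$ we also have $p_t\le1/2+\mathsf P(N=0)\le3/4$. Since $\min(v,1-v)\ge v(1-v)$,
$$
\mathrm E\,aD(0;\widetilde P_n)\ge(1-1/n)\int_0^1p_t(1-p_t)\,dt\ge cm^{-\alpha\theta}.\qquad\square
$$

### A.2. Proof of Theorem 2, parts (i) and (ii)

#### A.2.1. Preliminary bounds

We may assume that $m\ge A_1\ln n$ for a large constant $A_1$. If this fails, keep only $n'=\lfloor n^{1/A_1}\rfloor$ curves. Then $m\ge A_1\ln n'$, both $\psi_{n,m}$ and $\psi_{n',m}$ are of order $(\ln n)^{-\alpha}$, and $\ln m/\ln n'\to0$. So part (i) for $(n',m)$ gives the required bound.

Condition (B4) implies
$$
F_t(u+v)-F_t(u)\le Cv^a\qquad(v\ge0). \tag{A.2}
$$
For $\alpha\le 1$ this is immediate. For $\alpha>1$, the Taylor polynomial of $F_t$ at $u$ is bounded by $1+K$ on $[u,u+1]$. Its coefficients, and in particular $F_t'(u)$, are therefore bounded.

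Next consider one block in the definition of $\bar X_i$. The number of its time points in $I_0$ is binomial with mean $\mu\ge c_Thm/(6d)=c_T\delta^{-2}/6$. This number is below $\mu/2$ with probability at most $4/\mu$. Otherwise the block average differs from $X_i(t)$ by at most $L\delta$ plus a centred term with conditional variance at most $2\sigma^2/\mu$.

For large $A_1$ and $C_0$, the block average therefore misses $X_i(t)$ by more than $C_0\delta$ with probability at most $e^{-6}/4$, given $X_i$. The blocks are conditionally independent. Hence the event $\mathcal A_i=\{|Z_i|\le C_0\delta\}$ satisfies
$$
\mathsf P(\mathcal A_i^c)\le2^d(e^{-6}/4)^{d/2}\le n^{-3}. \tag{A.3}
$$

Let $\pi_l=P_T(I_l)$, so that $\pi_l\ge c_T2^{-l}h$, and define
$$
\mathcal E=\{|\widehat\pi_l/\pi_l-1|\le2^{-\beta l-1}\text{ for all }0\le l\le R\}.
$$
By Chernoff's inequality and $mh=d/\delta^2$,
$$
\mathsf P(\mathcal E^c)\le2(R+1)\exp\{-c\,nd\,\delta^{-2}2^{-(2\beta+1)R}\}. \tag{A.4}
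$$

#### A.2.2. Powers of the pilot error

Let $\mathcal G$ be generated by the curves, the first groups, and the time points of the third groups. Put $\Gamma_k=\binom{R+k-1}{k-1}$.

**Lemma 1.** *On $\mathcal A_i\cap\mathcal E$, for $1\le k\le d$,*
$$
|\mathrm E(\widehat Z_{i,k}\mid\mathcal G)-Z_i^k|\le(C\delta)^k\Gamma_k2^{-\beta R},\qquad
\mathrm E(\widehat Z_{i,k}^2\mid\mathcal G)^{1/2}\le(C\delta)^k\Gamma_k2^{R/2}.
$$
*In addition, $\mathrm E(\widehat Z_{i,1}^2\mid\mathcal G)\le C\delta^2(1+2^R/d)$.*

**Proof.** All moments are conditional on $\mathcal G$. For $l\le R$,
$$
w_l:=\mathrm E W_l(j)=\frac{\pi_l}{\widehat\pi_l}\Big[Z_i+\frac1{\pi_l}\int_{I_l}\{X_i(s)-X_i(t)\}\,dP_T(s)\Big].
$$
On $\mathcal E$ we have $|\pi_l/\widehat\pi_l-1|\le2^{-\beta l}$, and so $|w_l-Z_i|\le C\delta2^{-\beta l}$. Set $w_{-1}=0$, set $w_l=Z_i$ for $l>R$, and let $\Delta_l=w_l-w_{l-1}$. Then
$$
\sum_{l\ge0}\Delta_l=Z_i,\qquad|\Delta_l|\le C\delta2^{-\beta l}.
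$$
Furthermore $\mathrm EW_l(j)^2\le C\pi_l/\widehat\pi_l^2\le C2^l/h$. Since $k\le d$, this gives
$$
(k/m')\operatorname{var}V_l(j)\le C\delta^22^l .
$$

By Lemma 4, the term of $\widehat Z_{i,k}$ indexed by $(l_1,\dots,l_k)$ has mean $\prod_p\Delta_{l_p}$ and $L^2$ norm at most $(C\delta)^k2^{(l_1+\dots+l_k)/2}$. There are $\binom{s+k-1}{k-1}$ indices with $l_1+\dots+l_k=s$. Summation over $s\le R$ proves the second bound.

The bias is the sum of $\prod_p\Delta_{l_p}$ over the omitted indices, up to sign. Since $\binom{R+j+k-1}{k-1}\le\Gamma_k\binom{j+k-1}{k-1}$, its absolute value is at most
$$
(C\delta)^k\Gamma_k2^{-\beta R}\sum_{j\ge0}\binom{j+k-1}{k-1}2^{-\beta j}=(C\delta)^k\Gamma_k2^{-\beta R}(1-2^{-\beta})^{-k}.
$$
Finally, $\widehat Z_{i,1}$ is the average of the $W_R(j)$. Its second moment is at most $w_R^2+C2^R/(mh)\le C\delta^2(1+2^R/d)$. $\square$

#### A.2.3. A general risk bound

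Put
$$
\lambda=\delta/b,\qquad S=\sum_{k\ge2}(C_1\lambda)^k\Gamma_k/k!,
$$
where $C_1$ is four times the constant in Lemma 1. Let $c_1=1/(4e^2C_0)$.

**Lemma 2.** *Suppose that $\lambda\le c_1d$, $R\le Cd$, and*
$$
b^a(1+\lambda^2)(\lambda+S)2^{-\beta R}\le C\eta, \tag{A.5}
$$
$$
b^a(1+\lambda^2)\{\lambda^2+2^R(\lambda^2/d+S^2)\}\le Cn\eta^2/d, \tag{A.6}
$$
$$
\delta^22^{(2\beta+1)R}\le Cn/d. \tag{A.7}
$$
*Then $\mathrm E\sup_u|\widehat F_t(u)-F_t(u)|\le C\eta$ for all $t$.*

**Proof.** By (A.4) and (A.7), $\mathsf P(\mathcal E^c)\le C/n$, and the loss never exceeds one. We may therefore condition on the time points of the third groups and assume that $\mathcal E$ holds. The summands of $F_t^\circ$ are then independent, and the laws of the curves and pilots are unchanged.

*Localization.* Fourier inversion and two integrations by parts give $|\Phi^{(k)}(y)|\le Ck^2/(1+y^2)$ for $k\ge1$. Consequently
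$$
|\Phi_u^{(k)}(y)|\le C(4/b)^k\omega(y),\qquad \omega(y)=\{1+(u-y)^2/b^2\}^{-1}.
$$
On $\mathcal A_i$ we have $\omega(\bar X_i)\le C(1+\lambda^2)\,\omega\{X_i(t)\}$. Partitioning the line into intervals of length $b$ and using (A.2), we obtain
$$
\mathrm E\{\omega(\bar X_i)\mathbf 1_{\mathcal A_i}\}\le C(1+\lambda^2)b^a. \tag{A.8}
$$
Lemma 1, Minkowski's inequality, the bound $\omega^2\le\omega$, and (A.8) with (A.6) now give
$$
\mathrm E\{\xi_i(u)^2\mathbf 1_{\mathcal A_i}\}\le Cn\eta^2/d. \tag{A.9}
$$

*Bias.* On $\mathcal A_i$, Taylor's formula gives
$$
\Big|\Phi_u\{X_i(t)\}-\sum_{k=0}^d\frac{\Phi_u^{(k)}(\bar X_i)}{k!}Z_i^k\Big|\le C\frac{(4C_0\lambda)^{d+1}}{(d+1)!}\le Ce^{-d}\le\frac Cn .
$$
Replacing each $Z_i^k$ by $\widehat Z_{i,k}$ changes the expectation on $\mathcal A_i$ by at most $C\eta$. This follows from Lemma 1, (A.8) and (A.5).

The projection onto $[-B,B]$ changes that expectation by at most $Cn\eta^2/(dB)=C\eta$, by (A.9). The event $\mathcal A_i^c$ contributes at most $(C+B)n^{-3}$, by (A.3).

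Finally, $\varphi$ is rapidly decreasing, has integral one, and all its higher moments vanish. So (B4) yields
$$
\mathrm E\,\Phi_u\{X(t)\}=\int F_t(u-by)\varphi(y)\,dy=F_t(u)+\mathcal O(b^\alpha).
$$
As $b^\alpha=\eta$, we conclude that $\sup_u|\mathrm EF_t^\circ(u)-F_t(u)|\le C\eta$.

*Fluctuations.* The function $n^{-1}\sum_i\Phi_u(\bar X_i)$ of $u$ is the empirical distribution function of the pilots convolved with $b^{-1}\varphi(\cdot/b)$. By Lemma 3, its expected uniform distance from its mean is at most $4\|\varphi\|_1n^{-1/2}\le C\eta$.

The variables $\langle\xi_i(u)\rangle$ are bounded by $B$. By (A.3) and (A.9), their variances are at most $Cn\eta^2/d$. Since $\ln|\mathcal U|\le Cd$, Bernstein's inequality and a union bound give
$$
\mathrm E\max_{u\in\mathcal U}\Big|\frac1n\sum_i\{\langle\xi_i(u)\rangle-\mathrm E\langle\xi_i(u)\rangle\}\Big|\le C\Big\{\Big(\frac{n\eta^2}{d}\cdot\frac dn\Big)^{1/2}+\frac{Bd}n\Big\}\le C\eta .
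$$

Moving $u$ to the nearest point of $\mathcal U$ changes $F_t(u)$ by at most $C/n$. For $|u|\le n$ this follows from (A.2), and for $|u|>n$ from (B1) and Chebyshev's inequality. Projection onto $[0,1]$ cannot increase the error. $\square$

#### A.2.4. Choice of the tuning parameters

Write $\psi=\psi_{n,m}$ and $\rho=\rho_{n,m}$, and note that $\delta\le d\rho$. If a value of $\eta$ chosen below exceeds one, the desired bound is trivial. Otherwise, by (2), it suffices to verify the conditions of Lemma 2.

*Case 1: $\alpha<1+\beta$, or $\alpha\ge1+\beta$ and $m\le n^{r_*-\nu}$.* In this case $n\psi^q\ge n^{c_2}$ for some $c_2\in(0,1)$. For $\alpha<1+\beta$ this holds because $q<2$. Otherwise, by (A.1),
$$
n\psi^q\ge n\rho^{\alpha q}\ge nm^{-1/r_*}d^{-C}\ge n^{\nu/r_*}d^{-C}.
$$
Let $\tau=c_2/(4+2/\beta)$. For a large constant $A\ge1$, take
$$
\eta=A\psi,\qquad R=\lceil\beta^{-1}\log_2(n^\tau b^a/\eta)\rceil .
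$$
Then $\lambda\le A^{-1/\alpha}d$. Also $0\le R\le C_2d$, where $C_2$ depends only on $\beta$.

For $0<\kappa<1$, the binomial theorem gives $\Gamma_k\le(1-\kappa)^{-R}\kappa^{-k}$. Hence
$$
(1+\lambda^2)(\lambda+S)\le C(1-\kappa)^{-C_2d}e^{C\lambda/\kappa}.
$$
Choose first $\kappa$ small and then $A$ large. The right-hand side is then at most $Cn^\tau$, and $\lambda\le c_1d$. This proves (A.5).

Since $b^a=\eta^{a/\alpha}$, the left-hand side of (A.6) is at most
$$
Cb^an^{2\tau}2^R\le Cn^{c_2/2}\eta^{2-q}.
$$
The left-hand side of (A.7) is at most
$$
Cn^{c_2/2}\eta^{-q+a/\alpha}\le Cn^{c_2/2}\eta^{-q}.
$$
Both conditions follow from $n\eta^q\ge n^{c_2}$.

*Case 2: $\alpha\ge1+\beta$.* We show that the risk is at most $C\eta$ for every $\eta\in[\psi,1]$ for which $\lambda\le d^{-2}$. Here $a=1$.

Let $R$ be the least non-negative integer with $\delta2^{-\beta R}\le\eta$. Then $R\le Cd$ and $2^R\le1+2(\delta/\eta)^{1/\beta}$. From $\Gamma_k\le(R+1)^{k-1}$ we get $S\le C\lambda^2d\le C\lambda/d$. Since $b\lambda=\delta$, (A.5) holds.

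Now use $\delta^{2+1/\beta}=d/m$ and $\eta^{1/\gamma}\ge\ln n/(nm)$. The left-hand side of (A.6) is at most
$$
Cb\lambda^2(1+2^R/d)\le C\Big(d^{-4}+\frac1{m\eta^{1/\alpha+1/\beta}}\Big)\le\frac{Cn\eta^2}d .
$$
The left-hand side of (A.7) is at most
$$
C\delta^2\Big(1+\frac d{m\eta^{2+1/\beta}}\Big)\le C\delta^2(1+nb)\le Cnd^{-4}.
$$
This proves the claim.

If $m\ge n^{r_*+\nu}$, take $\eta=\psi$. By (A.1),
$$
\lambda^{\alpha/\gamma}\le nm\,(d/m)^{\alpha\theta/\gamma}\le d^Cnm^{-1/r_*}\le d^Cn^{-\nu/r_*},
$$
so $\lambda\le d^{-2}$ for large $n$. Together with Case 1, this proves part (i).

For arbitrary $m$, take $\eta=\psi d^{3\alpha}$. Then $b\ge\rho d^3$, and again $\lambda\le d^{-2}$. This proves part (ii). $\square$

### A.3. Proof of Theorem 2, part (iii)

If $\alpha<1+\beta$, put $\eta_0=\max(n^{-1/2},\rho_{n,m}^\alpha)\le1$. By (A.1), for large $n$,
$$
nm\,\eta_0^{1/\gamma}\ge(n\eta_0^q)(m\rho_{n,m}^{1/\theta})\ge n^{1-q/2}(\ln n)^{-1-1/\beta}\ge\ln n .
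$$
This proves the last assertion of the theorem. It remains to bound $\mathcal R_n$ below by each term of (4), and the middle term is needed only for $\alpha\ge1+\beta$.

We use the standard reduction to testing [20, Chapter 2]. Suppose that the depths of any two members of a family of $H$ models differ by at least $2s$ at some $x$. Then $\mathcal R_n$ is at least $s$ times the least average probability of misidentifying the model. For $H=2$ this probability is $(1-\mathrm{TV})/2$, where $\mathrm{TV}$ is the total variation distance between the laws of the data. By Fano's inequality it is at least $1-(\mathrm{KL}+\ln2)/\ln H$, where $\mathrm{KL}$ is the largest Kullback–Leibler divergence of these laws from any one reference law.

In what follows, the design is uniform, the errors are $\mathcal N(0,\sigma^2)$, and $c_0\le1$ is a small constant. The symbols $\eta$, $b$ and $\delta$ are redefined. We fix the following objects.

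- $G$ is a smooth distribution function whose density is positive on $(-1,1)$ and zero elsewhere.
- $I\subset(-1,1)$ is a compact interval of positive length on which $G\le1/8$.
- $g$ is a smooth function supported in $[-1/4,1/4]$, with $0\le g\le g(0)=1$.

Given $J$, divide $[0,1]$ into $J$ equal cells. Let $\chi_k$ equal one on the middle half of cell $k$, vanish outside the cell, and be linear in between. If all $|v_k|\le1$, then $f=\sum_kv_k\chi_k$ satisfies
$$
|f(s)-f(t)|\le\min(2,4J|s-t|)\le4J^\beta|s-t|^\beta. \tag{A.10}
$$
All models below have $|X|\le3$, and $\sup_t[F_t]_\alpha$ will be bounded by a constant that depends only on $\alpha$. We let $K_\alpha$ be the largest of these constants.

#### A.3.1. The first term

Let $u_0$ be the midpoint of $I$. Consider constant curves with the two distribution functions $G$ and $G+c_0n^{-1/2}g\{(\cdot-u_0)/|I|\}$. Their $\chi^2$ divergence is at most $Cc_0^2/n$, so $\mathrm{TV}\le1/2$ for small $c_0$. The two depths of $x\equiv u_0$ differ by at least $c_\Psi c_0n^{-1/2}$. Hence $\mathcal R_n\ge cn^{-1/2}$.

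#### A.3.2. The second term

Let $\alpha\ge1+\beta$, and put
$$
\eta=\{\ln n/(nm)\}^\gamma,\qquad b=\eta^{1/\alpha},\qquad J=\lceil\eta^{-1/\beta}\rceil .
$$
Choose $N\ge c/b$ disjoint intervals $[u_j-b,u_j+b]\subset I$. Then $\ln N\ge c\ln n$. For $\mathbf j\in\{1,\dots,N\}^J$ define
$$
F_t^{\mathbf j}(u)=G(u)+c_0\eta\sum_{k=1}^J\chi_k(t)\,g\{(u-u_{j_k})/b\},\qquad X^{\mathbf j}(t)=(F_t^{\mathbf j})^{-1}(U),
$$
where $U$ is uniform on $(0,1)$.

Since $\eta\le b$, for small $c_0$ each $F_t^{\mathbf j}$ is a distribution function. It equals $G$ outside $I$, and on $I$ it is at most $1/4$ and has slope at least $c$. Also $[F_t^{\mathbf j}]_\alpha\le[G]_\alpha+[g]_\alpha$. By (A.10),
$$
|X^{\mathbf j}(s)-X^{\mathbf j}(t)|\le C\sup_u|F_s^{\mathbf j}(u)-F_t^{\mathbf j}(u)|\le Cc_0|s-t|^\beta .
$$
So the model belongs to $\mathcal M$ for small $c_0$.

Take $X\equiv G^{-1}(U)$ as the reference. For $t$ in cell $k$, the difference $X^{\mathbf j}(t)-G^{-1}(U)$ is at most $Cc_0\eta$ in absolute value. It vanishes unless $|G^{-1}(U)-u_{j_k}|\le b$. Revealing the variables $U$ can only increase the divergence, so
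$$
\mathrm{KL}\le\frac{nm}{2\sigma^2}\int_0^1\mathrm E\{X^{\mathbf j}(t)-G^{-1}(U)\}^2dt\le Cc_0^2\,nm\,\eta^2b\le Cc_0^2J\ln N .
$$

At most $2^JN^{J/2}$ indices differ from a given one in fewer than $J/2$ coordinates. For $N\ge16$, a greedy selection therefore gives at least $N^{J/4}$ indices that differ pairwise in at least $J/2$ coordinates.

For two such indices $\mathbf j$ and $\mathbf j'$, let $x(t)=u_{j_k}$ on cell $k$. On that cell,
$$
F_t^{\mathbf j}\{x(t)\}-F_t^{\mathbf j'}\{x(t)\}=c_0\eta\chi_k(t)\mathbf 1(j_k\ne j_k')\ge0 .
$$
The two depths of $x$ thus differ by at least $c_\Psi c_0\eta/4$. For small $c_0$, Fano's inequality gives $\mathcal R_n\ge c\eta$.

#### A.3.3. The third term

We may assume that $m\le n^{1/(2\alpha\theta)}$, since otherwise $\rho_{n,m}^\alpha\le n^{-1/2}$. Let
$$
D=\lceil\{2+1/(2\alpha\theta)\}\ln n\rceil .
$$
If $m<D$, increase $m$ to $D$. This cannot increase the risk, and it changes $\rho_{n,m}$ by a bounded factor because $m\ge\ln n$. Put
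$$
J=\lceil(m/D)^{1/(2\beta+1)}\rceil,\qquad\delta=c_0J^{-\beta},\qquad p=\delta^\alpha .
$$
Then
$$
m/J\ge D/2,\qquad \delta^2m/J\le c_0^2D,\qquad \delta/D\ge c\rho_{n,m},
$$
and $p\le1/4$ for small $c_0$.

Let $G_+$ and $G_-$ be given by Lemma 5. Take independent variables $U\sim G$ and $Y_1,\dots,Y_J\sim G_\pm$. Under $P_\pm$, with probability $p$ and independently of these variables, let
$$
X(t)=\delta\Big\{U+\sum_{k=1}^J\chi_k(t)(Y_k-U)\Big\}.
$$
With the remaining probability, let $X\equiv U+2$.

*Membership in $\mathcal M$.* By (A.10), the Hölder constant of the trajectories is at most $12c_0$, which is at most $L$ for small $c_0$. In the first component and on cell $k$, $X(t)/\delta$ is a convex combination of the independent variables $U$ and $Y_k$. One of the two weights is at least $1/2$, and convolution with a probability measure does not increase $[\cdot]_\alpha$. Therefore
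$$
[F_t]_\alpha\le p\,(2/\delta)^\alpha\max([G]_\alpha,[G_\pm]_\alpha)+[G]_\alpha,
$$
which is bounded in terms of $\alpha$ alone.

*Separation.* Let $x=0$ on the middle halves of the cells and $x=-3$ elsewhere. On the first set $F_t\{x(t)\}=pG_\pm(0)\le1/4$, and on the second $F_t\{x(t)\}=0$. Hence
$$
aD(x;P_+)-aD(x;P_-)\ge c\,pD^{-\alpha}\ge c\rho_{n,m}^\alpha .
$$

*Total variation.* For one curve, condition on the mixture component, on $U$ and on the time points. These have the same law under $P_+$ and $P_-$. Only the first component matters, and in it the cells are independent.

In cell $k$, a sufficient statistic for $Y_k$ has the form $sY_k/2+\zeta$, where $\zeta$ is standard normal and
$$
s^2=4\delta^2\sigma^{-2}\sum_j\chi_k(T_{i,j})^2 .
$$
By Chernoff's inequality, the cell contains more than $8m/J$ time points with probability at most $e^{-9m/J}\le e^{-D}$. Otherwise $s^2\le32c_0^2D/\sigma^2\le D/e^3$ for small $c_0$.

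The density of $\mathcal N(z,1)$ relative to $\mathcal N(0,1)$ is $\sum_jz^j\mathrm{He}_j/j!$, where the Hermite polynomials satisfy $\mathrm E|\mathrm{He}_j(\zeta)|\le\sqrt{j!}$. We have $|sY_k/2|\le s$, and the first $D$ moments of $G_+$ and $G_-$ agree. The total variation distance in this cell is therefore at most
$$
\sum_{j>D}\frac{s^j}{\sqrt{j!}}\le\sum_{j>D}\Big(\frac{es^2}j\Big)^{j/2}\le e^{-D}.
$$
Summing over cells and curves, and using $J\le2n^{1/(2\alpha\theta)}$, we obtain $\mathrm{TV}\le2nJe^{-D}\le4/n$. Hence $\mathcal R_n\ge c\rho_{n,m}^\alpha$. $\square$

### A.4. Proof of Corollary 1

The last $\lceil n/2\rceil$ curves each have at least $cn^r$ measurements, and no curve has more than $Cn^r$. Apply Theorem 2(i) after discarding data, and Theorem 2(iii) after adding measurements. This gives $\mathcal R_n\asymp\psi_{n,\lceil n^r\rceil}$ for the stated values of $r$.

The displayed formulas follow by comparing the terms of (4). For $\alpha>1+\beta$, note that $q>2$ and (A.1) imply $r_*<1/(2\alpha\theta)<(1/\alpha+1/\beta)/2$. $\square$

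### A.5. Auxiliary results

The first lemma is classical.

**Lemma 3.** *For independent real random variables $Y_1,\dots,Y_n$,*
$$
\mathrm E\sup_u\Big|\frac1n\sum_i\{\mathbf 1(Y_i\le u)-\mathsf P(Y_i\le u)\}\Big|\le4n^{-1/2}.
$$

**Proof.** Symmetrize and order the $Y_i$. The left-hand side is then at most $2n^{-1}\mathrm E\max_{k\le n}|S_k|$, where $S_k$ is a simple symmetric random walk. Doob's inequality gives $\mathrm E\max_{k\le n}S_k^2\le4n$. $\square$

**Lemma 4.** *Let $(Y_1(j),\dots,Y_k(j))$, $j=1,\dots,N$, be independent random vectors, with $k\le N$, $\mathrm EY_p(j)=y_p$ and $\operatorname{var}Y_p(j)\le s_p^2$. Let $U$ be the average of $\prod_pY_p(j_p)$ over all $k$-tuples of distinct indices. Then*
$$
\mathrm EU=\prod_py_p,\qquad(\mathrm EU^2)^{1/2}\le\prod_p\big(|y_p|+s_p\sqrt{k/N}\big).
$$

**Proof.** The first claim follows from independence. For the second, write
$$
U=\sum_{Q\subset\{1,\dots,k\}}U_Q\prod_{p\notin Q}y_p,
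$$
where $U_Q$ is the average of $\prod_{p\in Q}\{Y_p(j_p)-y_p\}$ over distinct indices.

Two such products are orthogonal unless they use the same set of indices. In that case their inner product is at most $\prod_{p\in Q}s_p^2$. Thus
$$
\mathrm EU_Q^2\le\binom N{|Q|}^{-1}\prod_{p\in Q}s_p^2\le(k/N)^{|Q|}\prod_{p\in Q}s_p^2 .
$$
Minkowski's inequality completes the proof. $\square$

**Lemma 5.** *For every $\alpha>0$ and integer $D\ge1$ there are distribution functions $G_+$ and $G_-$ of laws on $[-2,2]$ whose first $D$ moments agree, and such that*
$$
[G_\pm]_\alpha\le C,\qquad G_+(0)-G_-(0)\ge cD^{-\alpha}.
$$
*The constants depend only on $\alpha$.*

**Proof.** Let $\mathsf e_z$ be the unit mass at $z$, and define
$$
w_j=\frac{(-1)^j}{1-4j^2}\binom{2D}{D+j}\Big/\binom{2D}D,\qquad
\mu=\sum_{|j|\le D}w_j\Big(\mathsf e_j-\frac{\mathsf e_{1/2}+\mathsf e_{-1/2}}2\Big).
$$
Then $\mu(\{0\})=1$ and $|\mu|(\mathbb R)\le2\sum_{j\in\mathbb Z}|1-4j^2|^{-1}=4$.

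The measure $\mu$ annihilates all polynomials of degree at most $2D$. For odd polynomials this holds by symmetry. If $f$ is even, then $\{f(z)-f(1/2)\}/(1-4z^2)$ is a polynomial of degree less than $2D$. The integral $\int f\,d\mu$ is a multiple of its finite difference of order $2D$, and so it vanishes.

Take $G$ and $g$ from Appendix A.3. Let $g_1\ge|g'|$ be smooth and supported in $[-1,1]$, and put $G_1(y)=\int_{-\infty}^yg_1$. With $\kappa=1/(4\int g_1)$, define
$$
H(y)=\kappa D^{-\alpha}\int g(Dy-z)\,\mu(dz),\qquad H_1(y)=\kappa D^{-\alpha}\int G_1(Dy-z)\,|\mu|(dz).
$$
Then $H_1'\ge|H'|$ and $H_1(\infty)\le1$, and both $H$ and $H_1'$ are supported in $[-2,2]$. Therefore
$$
G_\pm=H_1\pm H+\{1-H_1(\infty)\}G
$$
are distribution functions of laws on $[-2,2]$. By scaling,
$$
[G_\pm]_\alpha\le4\kappa([G_1]_\alpha+[g]_\alpha)+[G]_\alpha .
$$
The only atom of $\mu$ in $[-1/4,1/4]$ is at zero, so $G_+(0)-G_-(0)=2\kappa D^{-\alpha}$.

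Finally, for $1\le k\le D$,
$$
\int y^k\,d(G_+-G_-)(y)=-2k\int y^{k-1}H(y)\,dy=0,
$$
because $\int y^{k-1}g(Dy-z)\,dy$ is a polynomial in $z$ of degree less than $D$. $\square$
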